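\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}{\intercal}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ah}{\widehat A}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sparse Mixed Linear Regression at the Optimal Sample Size:\\ Color Refinement Determines the Computational Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

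\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn a mixture of $k$ sparse linear regressions with Gaussian covariates within a given running time. The answer depends on the mixture through one number $\gamma$, its \emph{imbalance}, which is a function of the weights, the noise levels and the Gram matrix of the regression vectors. For fixed $k$, sparsity $s$ and dimension $d$, we give an algorithm that needs no initialization, runs in time $d^{O(D)}\cdot\widetilde O(nd)$, and uses $n=O(s\log d/(\gamma^2+D/s))$ samples. It attains the estimation rate available when the labels are known. It also recovers every label when the noise level is $o(1/n)$, which is necessary. For every Gram matrix and every choice of weights, we prove matching lower bounds against statistical query algorithms and low-degree polynomials, at constant signal-to-noise ratio and sparsity below $\sqrt d$. The imbalance is positive exactly when color refinement, the one-dimensional Weisfeiler--Leman procedure, distinguishes all components. Hence $O(s\log d)$ samples suffice in nearly linear time for almost every mixture, and the known $s^2$ barrier appears exactly where color refinement fails.
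\end{abstract}

\section{Introduction}

We consider mixed linear regression with $k$ sparse regression vectors. A hidden label $z_i\in\{1,\dots,k\}$ selects the linear model that produces the $i$-th observation:
\begin{align}\label{eq:model}
y_i=X_i^\T\beta_{z_i}+\sigma_{z_i}e_i,\qquad i=1,\dots,n .
\end{align}
Here $X_i\in\real^d$, the noise $e_i$ is standard normal, and each $\beta_j$ has at most $s$ non-zero entries. We want to recover the regression vectors and the labels from the pairs $(X_i,y_i)$.

If the labels are known, order $s\log d$ samples suffice. If they are hidden, the equal-weight mixture of $\beta$ and $-\beta$ is believed to require about $s^2$ samples in polynomial time. This leaves the main question about the model open. For which mixtures do the hidden labels raise the sample complexity of efficient estimation, and by how much? For Gaussian covariates and every fixed $k$, we show that the sample size required in time $d^{O(D)}$ is
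\begin{align}\label{eq:formula}
n\asymp\frac{s\log d}{\gamma^2+D/s},
\end{align}
where $\gamma$ is an explicit function of the mixture. The upper bound is unconditional. The lower bound is proved for statistical queries and low-degree polynomials.

\paragraph{Related Work.}
St\"adler et al.~\cite{stadler} introduced $\ell_1$-penalized likelihood for this model. Regularized EM algorithms achieve the sparse rate from a good initial point~\cite{wang,yic}. Barik and Honorio~\cite{barik}, whose paper is our starting point, seek exact labels without such a point. For $k=2$, sub-Gaussian covariates and order $s^3\log^2d$ samples, they construct a KKT point with the correct labels for a lifted non-convex program, and they ask about more than two components. We do not use their argument that all KKT points are optimal. Its invexity kernel is verified for the objective only, and it fails for the constraint that fixes the corner entry of the lifted matrix.

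Evidence for the $s^2$ barrier in the symmetric two-component model comes from statistical queries~\cite{fan} and from variants of planted clique~\cite{brennan}. The closest work to ours is by Arpino and Venkataramanan~\cite{arpino}. For $k=2$ and a specific class of random signals, they prove low-degree lower bounds in the symmetric case, including a tradeoff between degree and sample size. They also show that thresholding the marginal correlations succeeds with order $s\log d$ samples outside a narrow symmetric regime. Marginal correlations reveal only the average regression vector, in which arbitrary sparse vectors may cancel. To our knowledge, no classification was known for arbitrary sparse vectors or for $k\ge3$. A tradeoff resembling~\eqref{eq:formula} with $D=1$ appears in weakly supervised classification~\cite{yiweak}. For dense vectors there are tensor methods~\cite{yitensor} and a line of work on large $k$~\cite{cls,dk,cao}. These use at least $d$ samples.

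Using directions already found to expose new ones is the staircase mechanism of multi-index models~\cite{abbe,troiani,dikz,leap}, and our lower bounds use the Hermite calculation from that literature~\cite{damian,leap}. What we add is a combinatorial description of where the staircase stops, and a way of climbing it whose cost is set by the weakest step alone. We credit other tools where they are used.

\paragraph{Contribution.}
Our results are as follows.
\begin{itemize}
\item \textbf{A Combinatorial Criterion}: The imbalance vanishes exactly when the weighted Gram matrix has a non-trivial equitable partition (Lemma~\ref{lem:zero}). For given regression vectors this happens only on a null set of weights. It can happen without any symmetry.
\item \textbf{An Algorithm}: One method achieves~\eqref{eq:formula} for every $D$. It does not know the weights or the covariance of the covariates, and it needs only an upper bound on the noise (Theorem~\ref{thm:main}).
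\item \textbf{Matching Lower Bounds}: In both restricted models, \eqref{eq:formula} is optimal up to a constant for every Gram matrix and every choice of weights (Theorem~\ref{thm:lower}).
\item \textbf{Many Components}: For well-conditioned regression vectors and generic weights, $\mathrm{poly}(k)\,s\log d$ samples suffice, in time that is also polynomial in $k$ (Theorem~\ref{thm:many}).
\end{itemize}

\section{Problem Setup}

We observe $n$ independent copies of $(X,y)$ from~\eqref{eq:model}, with $k\ge2$. The covariate $X\sim N(0,\Sigma)$, the label $z$ and the noise $e$ are independent, and $\prob(z=j)=p_j>0$. The vectors $\beta_j$ are distinct.

We write $[k]=\{1,\dots,k\}$, $\inner ab=a^\T\Sigma b$ and $\|a\|=\inner aa^{1/2}$. Orthogonality, the distance $\dist$ and the projection $\Pi_A$ onto a subspace $A$ refer to this inner product, unless we say ``Euclidean''. The Euclidean norm is $\|\cdot\|_2$, and $\|a\|_0$ counts non-zero entries. The map $T_r$ keeps the $r$ entries of largest magnitude and sets the others to zero. If $\|b\|_0\le r$, then $\|T_r(g)-b\|_2\le2\|g-b\|_2$. We put
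\begin{align*}
V=\spn(\beta_1,\dots,\beta_k),\quad \bar\beta=\sum_jp_j\beta_j,\quad v_j=\|\beta_j\|^2+\sigma_j^2,\quad \Delta=\min_{j\ne l}\|\beta_j-\beta_l\|,\quad L=s\log\frac{ed}s .
\end{align*}
The \emph{shape} of a mixture consists of the weights $p_j$, the noise levels $\sigma_j$ and the Gram matrix $G_{jl}=\inner{\beta_j}{\beta_l}$. It says nothing about the supports.

Except in Theorem~\ref{thm:many} and its proof, the positive constants $c,C$ and those hidden in $O(\cdot)$ and $\asymp$ depend only on $k$ and on the integer $K$ of Section~\ref{sec:assumptions}. In the lower bounds they may also depend on an exponent $\nu$. The shape, and hence $\gamma$, may vary with $s$ and $d$. Running times count operations on real numbers. Proofs omitted from the main text are in the appendix.

\section{The Imbalance of a Mixture}

Regressing $y$ on $X$ estimates $\bar\beta$ from order $s\log d$ samples. We will see that the following reweighted versions of $\bar\beta$ cost no more.

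\begin{definition}[Tilted Mean]
For $\tau\ge0$ and $u\in\real^d$, let
\begin{align*}
f(\tau,u)=\sum_jp_je^{-\tau v_j-\inner u{\beta_j}},\qquad F(\tau,u)=\sum_jp_je^{-\tau v_j-\inner u{\beta_j}}\beta_j .
\end{align*}
\end{definition}

A learner who knows a subspace $A\subseteq V$ can tilt along directions in $A$. A new direction appears when a tilted mean leaves $A$.

\begin{definition}[Imbalance]
A subspace $A\subseteq V$ is \emph{resolving} if $\dist(\beta_j,A)<\Delta/4$ for all $j$. Let
\begin{align*}
\gamma(A)=\max_{\tau\in[0,1],\ u\in A,\ \|u\|\le1}\dist(F(\tau,u),A),\qquad \gamma=\min\{\gamma(A):A\subseteq V\text{ is not resolving}\}.
\end{align*}
\end{definition}

The non-resolving subspaces form a compact set that contains $\{0\}$, and $\gamma(A)$ is continuous in $\Pi_A$. So the minimum is attained. The imbalance depends only on the shape, and $\gamma\le3$. Its zeros have a finite description.

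\begin{definition}[Equitable Partition]
For $B\subseteq[k]$ put $m_B=\sum_{i\in B}p_i\beta_i$. The \emph{defect} of a partition of $[k]$ is the largest of the numbers
\begin{align*}
|v_j-v_l|\qquad\text{and}\qquad|\inner{m_B}{\beta_j-\beta_l}|=\Big|\sum_{i\in B}p_i(G_{ji}-G_{li})\Big|,
\end{align*}
where $j,l$ lie in a common block and $B$ is any block. A partition is \emph{equitable} if its defect is zero. Let $\delta$ be the least defect of a partition with fewer than $k$ blocks.
\end{definition}

The condition $\delta>0$ is decided by \emph{color refinement}; see~\cite{ramana} for the graph version. Color $j$ by $v_j$. Then repeatedly split the color classes according to the sums $\sum_{i\in B}p_iG_{ji}$ over the current classes $B$. The process ends at an equitable partition. By induction, every equitable partition refines every intermediate coloring. Thus $\delta>0$ exactly when the process ends with $k$ colors.

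\begin{lemma}\label{lem:zero}
We have $\gamma>0$ if and only if $\delta>0$.
\end{lemma}

\section{Main Results}

\subsection{Assumptions}\label{sec:assumptions}

Fix an integer $K\ge k$. The first assumption fixes the scale and asks the components to be visible and distinct.

\begin{assumption}[Shape]\label{as:shape}
For all $j$ we have $\|\beta_j\|\le1$, $0\le\sigma_j\le1$ and $p_j\ge1/K$. Moreover, $\Delta\ge1/K$.
\end{assumption}

\begin{assumption}[Design]\label{as:design}
The eigenvalues of $\Sigma$ lie in $[1/K,1]$, and $\|\beta_j\|_0\le s$ for all $j$.
\end{assumption}

We need no incoherence condition and no lower bound on the non-zero coefficients. For affinely independent regression vectors, the imbalance can be read off the Gram matrix. The hypothesis of the next lemma always holds when $k=2$, and the theorems do not need it.

\begin{lemma}\label{lem:defect}
Suppose that Assumption~\ref{as:shape} holds, and that $\|\sum_jt_j\beta_j\|\ge\|t\|_2/(2K)$ whenever $\sum_jt_j=0$. Then $\gamma\asymp\delta$.
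\end{lemma}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:shape} and~\ref{as:design} hold. Let $D\in\{0,1,\dots,s\}$, and let $\bar\sigma\in[2^{-d},1]$ satisfy $\bar\sigma\ge\max_j\sigma_j$. There is an algorithm that takes the data and $k,K,s,D,\bar\sigma$, runs in time $O((2d+1)^{2D}nd\log^2(n/\bar\sigma))$, and has the following guarantees whenever
\begin{align}\label{eq:n}
n\ge C\,\frac{s\log(ed/s)}{\gamma^2+D/s}.
\end{align}
Up to a permutation of the components:
\begin{enumerate}
\item With probability $1-O(1/d)$, for all $j$,
\begin{align*}
\|\widehat\beta_j-\beta_j\|_2\le C\bar\sigma\sqrt{\frac{s\log(ed/s)}n},\qquad|\widehat p_j-p_j|\le C\sqrt{\frac{s\log(ed/s)}n}.
\end{align*}
\item With probability $1-O(1/d+n\bar\sigma)$, all $n$ labels are recovered exactly.
\end{enumerate}
\end{theorem}

The choice $D=0$ gives nearly linear time with $O(L/\gamma^2)$ samples. The choice $D=1$ gives polynomial time with $O(sL)$ samples for every mixture. The choice $D=s$ shows that $O(L)$ samples always suffice when time is unlimited.

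The error bound for $\widehat\beta_j$ is the minimax rate of sparse regression with known labels~\cite{raskutti}. The noise condition for the labels is also necessary. If all $\sigma_j$ equal $\sigma$, the event $|X^\T(\beta_1-\beta_2)|\le\sigma$ has probability at least $c\sigma$. On that event even the Bayes rule errs with probability at least $c$. So exact recovery with probability tending to one requires $n\sigma\to0$.

\subsection{Matching Lower Bounds}

A statistical query algorithm~\cite{feldman} adaptively submits functions $\varphi(X,y)\in[0,1]$. The oracle $\mathrm{VSTAT}(n_0)$ may return any number within $\max\{1/n_0,\sqrt{\mu(1-\mu)/n_0}\}$ of $\mu=\E\varphi$. Empirical means of $n$ samples answer $d^D$ fixed queries with $n_0$ of order $n/(D\log d)$, so we use this value.

\begin{theorem}\label{thm:lower}
Fix $\nu\in(0,1/2)$. Let $d\ge C$, $2k\le s\le d^{1/2-\nu}$ and $1\le D\le s$. Take any shape that satisfies Assumption~\ref{as:shape} and has $\min_j\sigma_j\ge1/K$. Suppose that
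\begin{align}\label{eq:nlow}
n\le c\,\frac{s\log d}{\gamma^2+D/s}.
\end{align}
There are a finite family $\{P_S\}$ of $s$-sparse mixtures of this shape with $\Sigma=I$, and a distribution $Q$, with the following properties for uniformly random $S$.
\begin{enumerate}
\item For a suitable $\mathrm{VSTAT}(n/(D\log d))$ oracle for $P_S$, every algorithm making at most $d^D$ queries estimates all regression vectors to accuracy $\Delta/16$ with probability $O(d^{-\nu})$.
\item Every polynomial $g$ of degree at most $D\log d$ in $n$ samples satisfies
\begin{align*}
\big|\E_S\E_{P_S^n}\,g-\E_{Q^n}\,g\big|\le2d^{-\nu/4}\sqrt{\Var_{Q^n}g}.
\end{align*}
\item An estimator that reaches accuracy $\Delta/16$ under $P_S$ with probability $0.9$ yields a test between $P_S$ and $Q$ with both errors at most $0.2$. The test uses $O(1)$ further samples and $O(d)$ further time.
\end{enumerate}
\end{theorem}

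Part~3 makes part~2 evidence against estimation as well as testing. Multiplying $D$ by a constant changes~\eqref{eq:n} and~\eqref{eq:nlow} only by a constant, so the two bounds agree along the whole tradeoff.

\subsection{Many Components}

The constants in Theorem~\ref{thm:main} grow quickly with $k$. For well-conditioned mixtures with generic weights, the same method is polynomial in all parameters. Recall that $K\ge k$.

\begin{theorem}\label{thm:many}
There is an absolute constant $C_0$ with the following property. Suppose that Assumptions~\ref{as:shape} and~\ref{as:design} hold with $\Sigma=I$. Suppose also that the matrix $\Gamma=(\beta_1,\dots,\beta_k)$ has $k$-th singular value at least $1/K$, and that $|\inner{\bar\beta}{\beta_j-\beta_l}|\ge1/K$ for $j\ne l$. If $n\ge K^{C_0}s\log d$, then an algorithm running in time $\mathrm{poly}(n,d,K)$ estimates all $\beta_j$ to accuracy $K^{C_0}\sqrt{s\log d/n}$ with probability at least $1-1/d$.
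\end{theorem}

\section{Theoretical Analysis}

\paragraph{Proof Sketch.}
The algorithm of Theorem~\ref{thm:main} has four parts.
\begin{itemize}
\item Sparse regression of a sinusoid of the data estimates a tilted mean to accuracy $O(\sqrt{L/n})$, uniformly over sparse tilts (Section~\ref{sec:oracle}).
\item A forward--backward search finds a subspace that nearly contains its own tilted means. Under~\eqref{eq:n}, this subspace separates the components (Section~\ref{sec:grow}).
\item Tilts along one separating direction determine all parameters (Section~\ref{sec:prony}).
\item Rescaling the residuals gives the factor $\bar\sigma$ and the labels (Section~\ref{sec:refine}).
\end{itemize}
For the lower bounds, we reveal the subspace that attains $\gamma$ and hide the rest of $V$ on a random support (Section~\ref{sec:hard}).

\subsection{Estimating Tilted Means}\label{sec:oracle}

Since $\gamma\le3$ and $D\le s$, condition~\eqref{eq:n} makes $L/n$ smaller than any prescribed constant. We use this throughout. With Gaussian covariates, linear regression of a non-linear response returns its average gradient; see~\cite{plan}. We need a uniform version of this fact.

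\begin{lemma}\label{lem:regression}
Fix a positive integer $R=O(1)$ and a measurable function $\phi(X,y)$. With probability at least $1-d^{-2}$, the following holds for all $u$ with $\|u\|_0\le Rs$ and $\|u\|_2\le R$. Put $\psi=\phi+u^\T X$ and $b_\psi=\Sigma^{-1}\E[X\sin\psi]$.
\begin{enumerate}
\item The sample means of $\cos\psi$ and $(u^\T X)^2$ are within $C\sqrt{L/n}$ of their expectations.
\item If $\|b_\psi\|_0\le Rs$, then iterative hard thresholding on the pairs $(X_i,\sin\psi_i)$ estimates $b_\psi$ with Euclidean error at most $C\sqrt{L/n}$, in time $O(nd\log n)$.
\end{enumerate}
\end{lemma}

Fourier statistics were used for dense mixtures in~\cite{cls}. Here we take $\omega=\sqrt{2\tau}$ and $\psi=\omega y+u^\T X/\omega$. Given $z=j$, this variable is centered Gaussian with variance $2\tau v_j+2\inner u{\beta_j}+\|u\|^2/(2\tau)$. Gaussian integration by parts gives
\begin{align}\label{eq:stein}
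\E\cos\psi=e^{-\|u\|^2/(4\tau)}f(\tau,u),\qquad b_\psi=e^{-\|u\|^2/(4\tau)}\Big(\omega F(\tau,u)+\frac{f(\tau,u)}\omega\,u\Big).
\end{align}
The vector $F(\tau,u)$ is $ks$-sparse. We apply Lemma~\ref{lem:regression}, solve~\eqref{eq:stein} for $f$ and $F$, and apply $T_{ks}$. With probability $1-O(d^{-2})$, this gives estimates such that
\begin{align}\label{eq:oracle}
|\widehat f(\tau,u)-f(\tau,u)|\le\eps,\qquad\|\widehat F(\tau,u)-F(\tau,u)\|_2\le\eps,\qquad\|\widehat F(\tau,u)\|_0\le ks,
\end{align}
where $\eps=C\sqrt{L/n}$. These bounds hold simultaneously for all $\tau\in[k]$ and all $u$ with $\|u\|_0\le k^2s$ and $\|u\|_2\le2k^2$. In particular, $u$ may depend on the data. We work on this event from now on.

\subsection{Growing a Subspace}\label{sec:grow}

A direction that appears with strength $\gamma$ is learned only to relative accuracy $\eps/\gamma$. If we kept it permanently, the error could grow by a factor $1/\gamma$ in each later round. We therefore allow earlier vectors to be discarded. Suppose that a rule assigns a finite set of \emph{candidates} to each subspace.

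\begin{definition}[Forward--Backward Search]
Keep a list of vectors, initially empty, with span $\Ah$. Distances are Euclidean, and $\eta>0$ is a threshold.
\begin{enumerate}
\item While some member is within $\eta/2$ of the span of the other members, delete it.
\item If some candidate for $\Ah$ is at distance at least $2\eta$ from $\Ah$, append it and return to step~1. Otherwise output $\Ah$.
\end{enumerate}
\end{definition}

The analysis uses a volume potential, as for barycentric spanners~\cite{awerbuch}.

\begin{lemma}\label{lem:search}
Let $8k\eps\le\eta\le1\le R$. Suppose that, for lists of at most $k$ vectors, every candidate has Euclidean norm at most $R$ and Euclidean distance at most $\eps$ from $V$. Then the list has at most $k$ members whenever step~2 begins. The search stops after at most $(k+1)\log_2(R/\eta)$ changes. Every $u$ in the output $\Ah$ has Euclidean distance at most $(4k\eps/\eta)\|u\|_2$ from $V$.
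\end{lemma}

We take $\eta=8kK\eps$. For a Euclidean orthonormal basis $u_1,\dots,u_m$ of $\Ah$, our candidates are
\begin{align}\label{eq:candidates}
\widehat F\Big(\alpha_0,\sum_{i=1}^m\alpha_iu_i\Big)\quad(\alpha\in[k]^{m+1})\qquad\text{and}\qquad\widehat F(1,au)\quad(a\in[k],\ u\in\mathcal U_D).
\end{align}
Here $\mathcal U_0=\emptyset$, and for $D\ge1$ the set of \emph{probes} is
\begin{align*}
\mathcal U_D=\{\zeta/(2\sqrt D):\ \zeta\in\mathbb Z^d,\ \|\zeta\|_0\le D,\ \|\zeta\|_2\le2\sqrt D\}.
\end{align*}
Since $\|\zeta\|_1\le2D$, there are at most $(2d+1)^{2D}$ probes. Enumerating sparse probes is an idea from subexponential algorithms for sparse PCA~\cite{ding}. All tilts in~\eqref{eq:candidates} are covered by~\eqref{eq:oracle}, so Lemma~\ref{lem:search} applies with $R=O(1)$.

The next lemma shows that finitely many tilts control all others. It needs no separation between the points. Interpolation is used in a similar way in~\cite{wu}.

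\begin{lemma}\label{lem:interpolation}
Let $\theta_1,\dots,\theta_k\in[-R,R]^m$ with $m\le k+1$, and let $g_1,\dots,g_k$ be vectors in a normed space. For a smooth function $\varphi$, let $|\varphi|_*$ be the largest absolute value on $[-R,R]^m$ of its derivatives of orders $0$ to $k-1$. Then
\begin{align*}
\Big\|\sum_j\varphi(\theta_j)g_j\Big\|\le C(k,R)\,|\varphi|_*\max_{\alpha\in[k]^m}\Big\|\sum_je^{-\alpha^\T\theta_j}g_j\Big\|.
\end{align*}
\end{lemma}

We record one consequence. For a subspace $A\subseteq V$, let $a_j$ be the coordinates of $\Pi_A\beta_j$ in an orthonormal basis of $A$. Put $\theta_j=(v_j,a_j)$ and $r_j=\beta_j-\Pi_A\beta_j$. Applying the lemma to the points $\theta_j/k^2$ and the vectors $p_jr_j$ gives
\begin{align}\label{eq:smooth}
\Big\|\sum_jp_j\varphi(\theta_j)r_j\Big\|\le C\gamma(A)\,|\varphi|_*,
\end{align}
with $|\varphi|_*$ taken on $[-2,2]^{1+\dim A}$.

\begin{lemma}\label{lem:resolve}
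Under~\eqref{eq:n}, the output $\Ah$ contains, for every $j\ne l$, a Euclidean unit vector $u$ with $\inner u{\beta_j-\beta_l}\ge c$.
\end{lemma}

The proof does not need $\Ah$ to be within $\gamma$ of a subspace of $V$. It uses the exact identity $F(\tau,u)=F(\tau,\Pi_Vu)$, which makes a constant angle sufficient.

\subsection{Reading Off the Components}\label{sec:prony}

Along one direction, $f$ is a sum of $k$ exponentials. The matrix pencil method~\cite{hua} separates its terms, and the same linear combinations separate the terms of $F$.

\begin{lemma}\label{lem:prony}
Given a subspace $\Ah$ as in Lemma~\ref{lem:resolve}, a constant number of further evaluations of $\widehat f$ and $\widehat F$ yields $s$-sparse vectors $\widetilde\beta_j$ and numbers $\widehat p_j$ and $\widetilde\sigma_j^2\ge0$. Up to a permutation, they are within $C\eps$ of $\beta_j$, $p_j$ and $\sigma_j^2$.
\end{lemma}

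\subsection{Refining the Estimates and Recovering the Labels}\label{sec:refine}

\begin{lemma}\label{lem:refine}
From the estimates of Lemma~\ref{lem:prony}, one can compute $\widehat\beta_1,\dots,\widehat\beta_k$ in time $O(nd\log n\log(2/\bar\sigma))$ such that $\max_j\|\widehat\beta_j-\beta_j\|_2\le C\bar\sigma\eps$, except on an event of probability $O(1/d)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:resolve}, \ref{lem:prony} and~\ref{lem:refine} give part~1. The search has $O(\log n)$ rounds, each with $O((2d+1)^{2D})$ candidates. This gives the running time.

For part~2, run the estimator on each half of the data, and match the two lists of estimates by distance. Label each sample by its smallest absolute residual, using the estimates from the other half. Condition on that half being successful and on $z_i=j$. A mistake implies that, for some $l\ne j$,
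\begin{align*}
|Z_1|\le|Z_2|,\qquad\text{where }Z_1=X_i^\T(\widehat\beta_j-\widehat\beta_l),\quad Z_2=2(y_i-X_i^\T\widehat\beta_j).
\end{align*}
These are jointly Gaussian and centered. The first has standard deviation at least $\Delta/2$, and the second at most $C\bar\sigma$. We may assume that $\bar\sigma$ is below a small constant. Then $Z_2=aZ_1+Z'$ with $|a|\le1/2$ and $Z'$ independent of $Z_1$. A mistake therefore implies $|Z_1|\le2|Z'|$, which has probability $O(\bar\sigma)$. A union bound completes the proof.
\end{proof}

\subsection{Constructing Hard Instances}\label{sec:hard}

Take a shape as in Theorem~\ref{thm:lower} and a non-resolving subspace $A$ with $\gamma(A)=\gamma$. In orthonormal coordinates for $A$ and $V\cap A^\perp$, write $\beta_j=(a_j,b_j)\in\real^m\times\real^q$. Then $m+q\le k$, and some index $l$ has $\|b_l\|_2\ge\Delta/4$.

Let $N=\lfloor(d-k)/k\rfloor$ and $t=\lfloor s/(2k)\rfloor$. For a $t$-element set $S\subseteq[N]$, let $P_S$ be the mixture with $\Sigma=I$ and regression vectors
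\begin{align*}
\beta_j^S=\big(a_j,\ b_j\otimes\mathbf 1_S/\sqrt t,\ 0\big)\in\real^m\times\real^{qN}\times\real^{d-m-qN}.
\end{align*}
These vectors have the required Gram matrix and at most $m+qt\le s$ non-zero entries. Split $X=(X',X'')$ with $X'\in\real^m$, and put $Y=(X',y)$. The law of $Y$ does not depend on $S$. Under $Q$, let $Y$ have this law and let $X''$ be an independent standard normal vector.

\begin{lemma}\label{lem:correlation}
Let $\ell_S=dP_S/dQ$, and let $\ell_{S,r}$ be its component of Hermite degree $r$ in $X''$. There are numbers $\kappa_r\ge0$ with $\kappa_0=1$ such that $\E_Q[\ell_{S,r}\ell_{S',r}]=\kappa_r\rho^r$, where $\rho=|S\cap S'|/t$. Moreover,
\begin{align*}
\Phi(\rho):=\sum_{r\ge0}\kappa_r\rho^r\le1+C(\gamma^2\rho+\rho^2)\qquad(0\le\rho\le1).
\end{align*}
\end{lemma}

A computation of size $d^D$ can exploit an overlap $\rho$ of order $D/s$. At that overlap, the two terms in the lemma produce the denominator of~\eqref{eq:formula}. Appendix~\ref{app:lower} makes this precise.

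\section{Examples}

\paragraph{Two components.}
Let $k=2$ and $\sigma_1=\sigma_2$. We have
\begin{align*}
2\inner{\bar\beta}{\beta_1-\beta_2}=\|\beta_1\|^2-\|\beta_2\|^2+(p_1-p_2)\Delta^2 .
\end{align*}
Lemma~\ref{lem:defect} therefore gives
\begin{align*}
\gamma\asymp|p_1-p_2|+\big|\|\beta_1\|^2-\|\beta_2\|^2\big|.
\end{align*}
For the two-component model of~\cite{barik} with Gaussian covariates, polynomial time thus needs only $O(\min\{s/\gamma^2,s^2\}\log d)$ samples. Every exponent of $s$ between $1$ and $2$ occurs. Equal weights and equal norms give a hard shape whatever the angle between the two vectors.

\paragraph{Generic weights.}
If $j\ne l$ share a block of an equitable partition, summing over the blocks gives $\inner{\bar\beta}{\beta_j-\beta_l}=0$. This is a linear equation in $p$. Moving mass from $p_l$ to $p_j$ changes its left side at rate $\|\beta_j-\beta_l\|^2>0$. So for any regression vectors, $\gamma>0$ for all weights outside $\binom k2$ hyperplanes.

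\paragraph{Hardness without symmetry.}
Take a graph on $k$ vertices with adjacency matrix $M$. Use equal weights, equal noise levels and $G=I+M/k$. The equitable partitions of this shape are those of the graph. Hence every regular graph gives $\gamma=0$. This includes the Frucht graph, which has no non-trivial automorphism.

\section{Concluding Remarks}

For Gaussian covariates and fixed $k$, the imbalance governs the tradeoff between samples and time in sparse mixed linear regression, and color refinement decides whether it vanishes. The results have three limitations. The identity~\eqref{eq:stein} needs Gaussian covariates, whereas~\cite{barik} considers sub-Gaussian ones. The lower bounds concern restricted models of computation, constant signal-to-noise ratio, and the least favorable supports for each shape. Polynomial dependence on $k$ is proved only under the hypotheses of Theorem~\ref{thm:many}. We do not know whether generic weights alone would suffice for it.

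\appendix

\section{Proof of Lemma~\ref{lem:zero}}\label{app:zero}

\begin{proof}
Suppose that an equitable partition has fewer than $k$ blocks. Let $W$ be the span of the differences $\beta_j-\beta_l$ within blocks, and let $A=V\cap W^\perp$. Some such difference has norm at least $\Delta$ and is orthogonal to $A$. So $A$ is not resolving. Equitability gives $m_B\in A$ for every block $B$. For $u\in A$, the factor $e^{-\tau v_j-\inner u{\beta_j}}$ is constant on blocks. Thus $F(\tau,u)$ is a combination of the $m_B$, and $\gamma(A)=0$.

Conversely, let $A$ be non-resolving with $\gamma(A)=0$. Partition $[k]$ by the value of $(v_j,\Pi_A\beta_j)$. Exponentials with distinct exponents are linearly independent on every open set. Hence the identity $(I-\Pi_A)F(\tau,u)=0$ forces $m_B\in A$ for every block. Differences within a block are orthogonal to $A$, so the partition is equitable. If it had $k$ blocks, every $\beta_j$ would lie in $A$, and $A$ would be resolving.
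\end{proof}

\section{Proof of Lemma~\ref{lem:defect}}\label{app:defect}

\begin{proof}
Take a partition with fewer than $k$ blocks and defect $\delta$, and define $W$ and $A$ as in Appendix~\ref{app:zero}. Again $A$ is not resolving. A unit vector of $W$ equals $\sum_jt_j\beta_j$, where $t$ sums to zero on each block and $\|t\|_2\le2K$. Its inner product with $m_B$ is therefore $O(\delta)$. So $\dist(m_B,A)\le C\delta$. For $\tau\in[0,1]$ and $u\in A$ with $\|u\|\le1$, the tilting factor varies by $O(\delta)$ on each block. Thus $\gamma\le\gamma(A)\le C\delta$.

For the converse, let $A$ attain $\gamma$ and use the notation of~\eqref{eq:smooth}. Put $h=1/(4k^2K)$. Link $j$ and $l$ when $\|\theta_j-\theta_l\|_2\le h$, and take the connected components as blocks. Each block has diameter at most $kh$. Fix a smooth function $\chi_0$ supported in the unit ball with $\chi_0(0)=1$, and set
\begin{align}\label{eq:cutoff}
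\chi_B(\theta)=1-\prod_{j\in B}\big(1-\chi_0((\theta-\theta_j)/h)\big).
\end{align}
Then $\chi_B(\theta_j)$ is the indicator of $j\in B$. So~\eqref{eq:smooth} gives $\dist(m_B,A)\le C\gamma$.

Let $\bar\theta=(\bar v,\bar a)$ be the $p$-weighted mean of $\theta_j$ over $B$. Fix a coordinate $i$. Put $t_j=p_j(\theta_j-\bar\theta)_i$ for $j\in B$, and $t_j=0$ otherwise. These numbers sum to zero. Apply~\eqref{eq:smooth} to $\chi_B(\theta)(\theta-\bar\theta)_i$ to get
\begin{align*}
\frac{\|t\|_2}{2K}\le\Big\|\sum_jt_j\beta_j\Big\|\le\Big\|\sum_jt_jr_j\Big\|+\Big\|\sum_jt_j(a_j-\bar a)\Big\|_2\le C\gamma+\frac{\|t\|_2}{4K}.
\end{align*}
Hence $\|\theta_j-\theta_l\|_2\le C\gamma$ within each block. For $j,l$ in a common block and any block $B$, it follows that
\begin{align*}
|\inner{m_B}{\beta_j-\beta_l}|\le\|a_j-a_l\|_2+2\dist(m_B,A)\le C\gamma .
\end{align*}
If there are fewer than $k$ blocks, then $\delta\le C\gamma$. Otherwise $\Delta/4\le\max_j\|r_j\|\le C\gamma$, and $\delta\le2\le C\gamma$.
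\end{proof}

\section{Proof of Lemma~\ref{lem:regression}}

\begin{proof}
Let $R'=(2+16K^2)R$ and $\mathcal S=\{u:\|u\|_0\le R's,\ \|u\|_2\le R\}$. Consider the three families
\begin{align*}
\cos(\phi+u^\T X),\qquad(w^\T X)\sin(\phi+u^\T X),\qquad(w^\T X)(u^\T X),\qquad(u,w)\in\mathcal S^2 .
\end{align*}
Each member has sub-exponential norm $O(1)$. Each increment has sub-exponential norm $O(\|u-u'\|_2+\|w-w'\|_2)$. For $r\ge0$, the set $\mathcal S^2$ has a $2^{-r}$-net of size at most $e^{C(r+1)L}$. Apply Bernstein's inequality to the points of the coarsest net, and to the increment from each point of the $r$-th net to its nearest point in the previous net. Since $n\ge L$, all deviations at level $r$ are at most $C2^{-r}(r+1)\sqrt{L/n}$, except with probability $e^{-3(r+1)L}$. Summing over $r$, the sample means of all three families are uniformly within $C\sqrt{L/n}$ of their expectations. The failure probability is at most $e^{-2L}\le d^{-2}$. This proves part~1.

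For part~2, write $b=b_\psi$. Since $\|b\|^2=\E[(b^\T X)\sin\psi]\le\|b\|$, we have $\|b\|_2\le\sqrt K$. Let $\widehat\Sigma$ and $\widehat h$ be the sample means of $XX^\T$ and $X\sin\psi$. As in~\cite{jain}, we threshold at an inflated level $s_1=(1+16K^2)Rs$. Start at $b^0=0$ and iterate
\begin{align*}
g=b^t+\widehat h-\widehat\Sigma b^t,\qquad b^{t+1}=T_{s_1}(g).
\end{align*}
Let $J_1$ be the set of retained coordinates, $J_0$ the support of $b$, and $J=J_0\cup J_1$. If any coordinate is discarded, then $|J_1\setminus J_0|\ge16K^2|J_0|$. Discarded entries are no larger than retained ones, so
\begin{align*}
\|g_{J_0\setminus J_1}\|_2\le\frac{\|g_{J_1\setminus J_0}\|_2}{4K}\le\frac{\|(g-b)_J\|_2}{4K}.
\end{align*}
Thus $\|b^{t+1}-b\|_2\le(1+\frac1{4K})\|(g-b)_J\|_2$. Now $g-b=(I-\widehat\Sigma)(b^t-b)+(\widehat h-\widehat\Sigma b)$. The uniform bounds and $0\preceq I-\Sigma\preceq(1-1/K)I$ give
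\begin{align*}
\|(g-b)_J\|_2\le\big(1-1/K+C\sqrt{L/n}\big)\|b^t-b\|_2+C\sqrt{L/n}.
\end{align*}
So the error contracts by the factor $1-1/(2K)$, up to an additive $C\sqrt{L/n}$. It suffices to run $O(\log n)$ iterations, each of cost $O(nd)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:search}}

\begin{proof}
The list is always linearly independent. Suppose that step~2 begins with a list $g_1,\dots,g_m$, where $m\le k+1$. Each $g_i$ is farther than $\eta/2$ from the span of the others. Hence every $u=\sum_i\lambda_ig_i$ has $|\lambda_i|\le2\|u\|_2/\eta$. Its Euclidean distance from $V$ is therefore at most
\begin{align*}
\frac{2m\eps}\eta\|u\|_2\le\frac{4k\eps}\eta\|u\|_2\le\frac12\|u\|_2 .
\end{align*}
So the Euclidean projection of $\Ah$ to $V$ is injective, and $m\le k$. By induction this holds every time step~2 begins, and the list never has more than $k+1$ members.

Consider the $m$-dimensional volume of the parallelepiped spanned by the list, divided by $\eta^m$. It equals $1$ for the empty list. It at least doubles at each deletion and at each addition. It never exceeds $(R/\eta)^{k+1}$. This bounds the number of changes.
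\end{proof}

\section{Proof of Lemma~\ref{lem:interpolation}}

\begin{proof}
We use Kergin interpolation~\cite{kergin,micchelli}. Let $g$ be smooth on a convex set containing the points $\lambda_1,\dots,\lambda_k\in\real^m$, which need not be distinct. Then the polynomial
\begin{align*}
q(\lambda)=\sum_{r=0}^{k-1}\int\nabla^rg\Big(\lambda_1+\sum_{i=1}^rt_i(\lambda_{i+1}-\lambda_1)\Big)[\lambda-\lambda_1,\dots,\lambda-\lambda_r]\,dt_1\cdots dt_r
\end{align*}
agrees with $g$ at every $\lambda_j$. The integral is over $t_i\ge0$ with $\sum_it_i\le1$, and the term $r=0$ is $g(\lambda_1)$.

Take $\lambda_j=e^{-\theta_j}\in[e^{-R},e^R]^m$, with the exponential applied coordinatewise. Let $\pi(\lambda)$ be the product of the coordinates of $\lambda$, and take $g(\lambda)=\varphi(-\log\lambda)/\pi(\lambda)$. By the formula, $q$ has degree at most $k-1$ and coefficients bounded by $C(k,R)|\varphi|_*$. Therefore
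\begin{align*}
\varphi(\theta_j)=\pi(\lambda_j)q(\lambda_j)=\sum_{\alpha\in[k]^m}q_\alpha e^{-\alpha^\T\theta_j},\qquad|q_\alpha|\le C(k,R)|\varphi|_*,
\end{align*}
where the $q_\alpha$ do not depend on $j$. Multiply by $g_j$ and sum over $j$.
\end{proof}

\section{Proof of Lemma~\ref{lem:resolve}}

\begin{proof}
Let $A=\Pi_V\Ah$ and $r_j=\beta_j-\Pi_A\beta_j$. Recall that $\|u\|\le\|u\|_2\le\sqrt K\|u\|$. By Lemma~\ref{lem:search} and the choice of $\eta$, every $u\in\Ah$ has $\|u-\Pi_Vu\|\le\|u\|/2$. Consequently,
\begin{align}\label{eq:lift}
\text{every }a\in A\text{ equals }\Pi_Vu\text{ for some }u\in\Ah\text{ with }\|u\|_2\le2\sqrt K\|a\|.
\end{align}
At termination, each candidate $\widehat F(\tau,u)$ is within $2\eta$ of a point $\widehat a\in\Ah$. Since $F(\tau,u)\in V$, every tilt in~\eqref{eq:candidates} satisfies
\begin{align}\label{eq:closed}
\Big\|\sum_jp_je^{-\tau v_j-\inner u{\beta_j}}r_j\Big\|=\dist(F(\tau,u),A)\le\|\Pi_V(F(\tau,u)-\widehat a)\|\le3\eta .
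\end{align}
Suppose that $A$ is not resolving. We bound $\gamma$ and $D/s$ in turn.

\emph{The imbalance.} Apply Lemma~\ref{lem:interpolation} to $\theta_j=(v_j,\inner{u_1}{\beta_j},\dots,\inner{u_m}{\beta_j})\in[-2,2]^{m+1}$ and $g_j=p_jr_j$. By~\eqref{eq:closed}, the maximum in that lemma is at most $3\eta$. Let $\tau\in[0,1]$ and let $a\in A$ have $\|a\|\le1$. By~\eqref{eq:lift}, $a=\Pi_V\sum_i\xi_iu_i$ with $\|\xi\|_2\le2\sqrt K$. Then $\tau v_j+\inner a{\beta_j}=(\tau,\xi)^\T\theta_j$. The choice $\varphi(\theta)=e^{-(\tau,\xi)^\T\theta}$ gives $\dist(F(\tau,a),A)\le C\eta$. Hence $\gamma\le\gamma(A)\le C\eta$.

\emph{The probes.} Let $D\ge1$ and put $w_j=p_je^{-v_j}\ge c$. For $u\in\mathcal U_D$, apply Lemma~\ref{lem:interpolation} to the scalars $\theta_j=\inner u{\beta_j}$, the vectors $w_jr_j$ and the function $\varphi(\theta)=\theta$. By~\eqref{eq:closed},
\begin{align*}
\Big\|\sum_jw_j\inner u{\beta_j}r_j\Big\|\le C\eta .
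\end{align*}
Choose $l$ with $\|r_l\|\ge\Delta/4$. Put $r=r_l/\|r_l\|$ and $g=\sum_jw_j\inner r{\beta_j}\beta_j$. Since $\inner r{r_j}=\inner r{\beta_j}$, the last display gives $\inner ug\le C\eta$ for every probe $u$.

On the other hand, $\|g\|\ge\inner rg\ge w_l\|r_l\|^2\ge c$. The restriction of $\Sigma g$ to the support of $g$ has at most $ks$ entries. Its Euclidean norm is at least $\|g\|^2/\|g\|_2\ge c$. So $h=T_D(\Sigma g)$ satisfies $\|h\|_2\ge c\sqrt{D/s}$. Round the entries of $2\sqrt D\,h/\|h\|_2$ toward zero to obtain $\zeta\in\mathbb Z^d$. Then $u=\zeta/(2\sqrt D)$ is a probe, and
\begin{align*}
\inner ug=u^\T h\ge\|h\|_2-\frac{\|h\|_1}{2\sqrt D}\ge\frac{\|h\|_2}2 .
\end{align*}
Hence $\sqrt{D/s}\le C\eta$.

Together, these bounds give $\gamma^2+D/s\le CL/n$. This contradicts~\eqref{eq:n} when the constant there is large enough. So $A$ is resolving, and $\|\Pi_A(\beta_j-\beta_l)\|\ge\Delta/2$ for $j\ne l$. Apply~\eqref{eq:lift} to the unit vector in the direction of $\Pi_A(\beta_j-\beta_l)$, and normalize the resulting $u$.
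\end{proof}

\section{Proof of Lemma~\ref{lem:prony}}

\begin{proof}
The dimension of $\Ah$ is at most $k$, and each functional $u\mapsto\inner u{\beta_j-\beta_l}$ has norm at least $c$ on it. So for a small enough constant $c'$, a uniformly random Euclidean unit vector of $\Ah$ makes all $\binom k2$ functionals at least $2c'$ in absolute value with positive probability. A net of constant size therefore contains a unit vector for which they are all at least $c'$.

For each $u$ in this net, put $\lambda_j=e^{-\inner u{\beta_j}}\in[1/e,e]$ and $w_j=p_je^{-v_j}\in[c,1]$. Let $W=\diag(w_j)$ and $\Lambda=(\lambda_j^a)_{j\in[k],\,0\le a<k}$. Define
\begin{align*}
H_0&=\big(f(1,(a+b)u)\big)_{0\le a,b<k}=\Lambda^\T W\Lambda,\\
H_1&=\big(f(1,(a+b+1)u)\big)_{0\le a,b<k}=\Lambda^\T W\diag(\lambda_j)\Lambda .
\end{align*}
Then $\det H_0=\prod_jw_j\prod_{j<l}(\lambda_j-\lambda_l)^2$. Select the net point with the largest estimated determinant. The estimates have error $O(\eps)$, so $\det H_0\ge c$ at this point. It follows that $H_0\succeq cI$ and $|\lambda_j-\lambda_l|\ge c$ for $j\ne l$.

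The matrix $O=W^{1/2}\Lambda H_0^{-1/2}$ is orthogonal, and $H_0^{-1/2}H_1H_0^{-1/2}=O^\T\diag(\lambda_j)O$. Let $o_j$ be a unit eigenvector of this matrix for $\lambda_j$, and put $q_j=H_0^{-1/2}o_j$. Then $\sum_aq_{ja}\lambda_l^a$ equals $\pm w_j^{-1/2}$ for $l=j$ and vanishes otherwise. Hence
\begin{align*}
\beta_j&=\sum_{a,b}q_{ja}q_{jb}F(1,(a+b)u),\qquad e^{-v_j}=\sum_{a,b}q_{ja}q_{jb}f(2,(a+b)u),\\
w_j&=\Big(\sum_aq_{ja}f(1,au)\Big)^2 .
\end{align*}
Because $H_0\succeq cI$ and the eigenvalues are separated, replacing $f$ by $\widehat f$ changes each $q_j$ by $O(\eps)$ up to sign. The three formulas do not depend on that sign. They therefore estimate $\beta_j$, $v_j$ and $p_j=w_je^{v_j}$ with error $O(\eps)$. Apply $T_s$ to obtain $\widetilde\beta_j$. Finally, estimate $\sigma_j^2=v_j-\|\beta_j\|^2$ using the sample mean of $(\widetilde\beta_j^\T X)^2$, and take the positive part.
\end{proof}

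\section{Proof of Lemma~\ref{lem:refine}}

\begin{proof}
We use the scales $h=1,1/2,1/4,\dots$ that are at least $\bar\sigma$. There are at most $d+1$ of them. With probability $1-O(1/d)$, Lemma~\ref{lem:regression} holds for all the functions $\phi=(y-X^\T\beta_j)/h$, with $j\in[k]$ and $h$ one of these scales.

Fix $j$. At scale $h$, suppose that we have an $s$-sparse vector $b$ with $\|b-\beta_j\|_2\le h\Delta/4$. At $h=1$ we take $b=\widetilde\beta_j$. The observable quantity $\psi=(y-X^\T b)/h$ equals $\phi+u^\T X$ with $u=(\beta_j-b)/h$, so it is covered by Lemma~\ref{lem:regression}. As in~\eqref{eq:stein},
\begin{align*}
\E\cos\psi=\sum_l\omega_l,\qquad h\,b_\psi=\sum_l\omega_l(\beta_l-b),\qquad\omega_l=p_l\exp\Big(-\frac{\|\beta_l-b\|^2+\sigma_l^2}{2h^2}\Big).
\end{align*}
We can estimate the first sum with error $O(\eps)$ and the second with error $O(\eps h)$.

For $l\ne j$, estimate $\omega_l$ by substituting $\widehat p_l$, $\widetilde\sigma_l^2$ and the sample mean of $((\widetilde\beta_l-b)^\T X)^2$. The true and estimated numerators in the exponent differ by $O(\eps)$, and both are at least $\Delta^2/4$. Thus $\omega_l$ and $\omega_l(\beta_l-b)$ are estimated with error at most $C\eps h^{-2}e^{-c/h^2}\le C\eps h$.

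Subtracting these terms gives $\omega_j$ with error $O(\eps)$ and $\omega_j(\beta_j-b)$ with error $O(\eps h)$. Since $\|\beta_j-b\|\le h$ and $\sigma_j\le h$, we have $\omega_j\ge1/(eK)$. The quotient therefore estimates $\beta_j-b$ with error $O(\eps h)$. Add it to $b$ and apply $T_s$. The new error is at most $C\eps h\le h\Delta/8$, which is the hypothesis at scale $h/2$. The last scale is less than $2\bar\sigma$, and the claim follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:correlation}}

\begin{proof}
Let $\xi_S\in\real^q$ collect the inner products of $\mathbf 1_S/\sqrt t$ with the first $q$ blocks of length $N$ in $X''$. Under $P_S$ we have $y=a_z^\T X'+b_z^\T\xi_S+\sigma_ze$. So $\ell_S$ is a function of $(Y,\xi_S)$, and this function does not depend on $S$.

Let $P_{S,j}$ and $Q_j$ be the densities given $z=j$. A bivariate Gaussian with correlation $\varrho$ has squared likelihood-ratio norm $1/(1-\varrho^2)$ relative to the product of its marginals. With the Cauchy--Schwarz inequality, this gives
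\begin{align}\label{eq:chi}
\E_Q\ell_S^2\le\sum_jp_j\int\frac{P_{S,j}^2}{Q_j}=\sum_jp_j\Big(1+\frac{\|b_j\|_2^2}{\sigma_j^2}\Big)\le1+K^2 .
\end{align}
Expand $\ell_S=\sum_\alpha\zeta_\alpha(Y)h_\alpha(\xi_S)$ in orthonormal Hermite polynomials. The coefficients are $\zeta_\alpha(Y)=\E_{P_S}[h_\alpha(\xi_S)\mid Y]$. Under $Q$, the vectors $\xi_S$ and $\xi_{S'}$ are independent of $Y$ and have cross-covariance $\rho I_q$. This proves the first assertion, with $\kappa_r=\sum_{|\alpha|=r}\E\zeta_\alpha^2$. By~\eqref{eq:chi}, $\sum_{r\ge2}\kappa_r\rho^r\le K^2\rho^2$. It remains to show that $\kappa_1\le C\gamma^2$.

For $\theta=(v,a)$, let $g_\theta$ be the centered Gaussian density with covariance $\left(\begin{smallmatrix}I&a\\a^\T&v\end{smallmatrix}\right)$. The density of $Y$ is $g=\sum_jp_jg_{\theta_j}$, where $\theta_j=(v_j,a_j)$. Gaussian conditioning within each component gives
\begin{align*}
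\E_{P_S}[\xi_S\mid Y]=-\frac1{g(Y)}\sum_jp_j\,\partial_yg_{\theta_j}(Y)\,b_j .
\end{align*}
We have $v_j-\|a_j\|_2^2\ge K^{-2}$. So for a small constant $h$, the covariance has eigenvalues in $[c,C]$ whenever $\|\theta-\theta_j\|_2\le h$. In that ball, every $\theta$-derivative of $\partial_yg_\theta(Y)$ of order less than $k$ is at most
\begin{align*}
C(1+\|Y\|_2)^{2k}e^{C'h\|Y\|_2^2}g_{\theta_j}(Y)
\end{align*}
in absolute value, where $C'$ does not depend on $h$. Also $g_{\theta_j}\le Kg$.

Fix $Y$ and apply~\eqref{eq:smooth} to $\varphi(\theta)=\chi_{[k]}(\theta)\,\partial_yg_\theta(Y)$, using the cutoff~\eqref{eq:cutoff} with the present $h$. The cutoff equals $1$ at every $\theta_j$ and vanishes outside the $k$ balls. We obtain
\begin{align*}
\big\|\E_{P_S}[\xi_S\mid Y]\big\|_2\le C\gamma(1+\|Y\|_2)^{2k}e^{C'h\|Y\|_2^2}.
\end{align*}
Each Gaussian component of $Y$ has covariance at most $3I$. If $h$ is small enough, the right side has second moment at most $C\gamma^2$. Hence $\kappa_1\le C\gamma^2$.
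\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We use the family of Section~\ref{sec:hard}, where $t\ge s/(4k)$. For fixed $S$ and uniform $S'$, the overlap $J=|S\cap S'|$ satisfies, for large $d$,
\begin{align}\label{eq:overlap}
\prob(J\ge j)\le\binom tj\Big(\frac tN\Big)^j\le\Big(\frac{t^2}N\Big)^j\le d^{-\nu j}.
\end{align}

\paragraph{Statistical queries.}
We follow the average-correlation argument of~\cite{feldman}. Put $n_0=n/(D\log d)$. Fix a query $\varphi$ and let $\mu_0=\E_Q\varphi$. Call $S$ \emph{bad} if $\mu_0$ is not a valid answer under $P_S$. For a bad $S$, put $\mu=\E_{P_S}\varphi$ and $x=|\mu-\mu_0|$. Then $x>1/n_0$ and $\mu(1-\mu)<n_0x^2$, so
\begin{align*}
0<\Var_Q\varphi\le\mu_0(1-\mu_0)\le\mu(1-\mu)+x\le2n_0x^2 .
\end{align*}
Let $\mathcal B$ be the set of bad $S$ for which $\mu-\mu_0$ has a given sign, and suppose that it is non-empty. Average $\mu-\mu_0=\E_Q[(\ell_S-1)(\varphi-\mu_0)]$ over $\mathcal B$ and apply the Cauchy--Schwarz inequality. This gives
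\begin{align*}
\frac1{2n_0}\le\E\big[\Phi(J/t)-1\mid S,S'\in\mathcal B\big].
\end{align*}
If $\prob(\mathcal B)\ge d^{-2D}$, then~\eqref{eq:overlap} gives $\prob(J\ge j\mid S,S'\in\mathcal B)\le d^{2D-\nu j}$. So the conditional second moment of $J$ is $O(D^2)$. By Lemma~\ref{lem:correlation}, the right side above is then at most $C(D/s)(\gamma^2+D/s)$. This contradicts~\eqref{eq:nlow} for small $c$. Hence at most a fraction $2d^{-2D}$ of the sets are bad for any one query.

Let the oracle answer $\mu_0$ whenever that is valid, and fix the randomness of the algorithm. Except for a fraction $2d^{-D}$ of the sets $S$, the algorithm sees the exact answers for $Q$ and outputs one fixed list of $k$ vectors. Recall that $\|b_l\|_2\ge\Delta/4$. If $S$ and $S'$ are disjoint, then $\|\beta_l^S-\beta_l^{S'}\|_2>\Delta/8$. By~\eqref{eq:overlap}, each output vector is therefore within $\Delta/16$ of $\beta_l^S$ for at most a fraction $d^{-\nu}$ of the sets. The success probability is at most $2d^{-D}+kd^{-\nu}$.

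\paragraph{Low-degree polynomials.}
We use the projected likelihood ratio; see~\cite{kunisky}. Project $\E_S\prod_{i\le n}\ell_S(X_i,y_i)$ in $L^2(Q^n)$ onto the functions that have total degree at most $D\log d$ in $X_1'',\dots,X_n''$ and depend arbitrarily on $Y_1,\dots,Y_n$. This space contains all the polynomials in the statement. By Lemma~\ref{lem:correlation}, the squared norm of the projection is $\E\Psi(J/t)$, where $\Psi$ is the power series $\Phi^n$ truncated at degree $D\log d$. By the Cauchy--Schwarz inequality, it suffices to show that $\E\Psi(J/t)\le1+4d^{-\nu/2}$.

Let $j_0=\lceil4D/\nu\rceil$. For $j\le\min\{j_0,t\}$, Lemma~\ref{lem:correlation} and~\eqref{eq:nlow} give
\begin{align*}
\Psi(j/t)\le\Phi(j/t)^n\le\exp\Big(Cn\Big(\gamma^2+\frac{j_0}t\Big)\frac jt\Big)\le d^{\nu j/4}.
\end{align*}
For $j_0<j\le t$, we use that the coefficients of $\Psi$ are non-negative:
\begin{align*}
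\Psi(j/t)\le(j/j_0)^{D\log d}\,\Psi(j_0/t)\le d^{Dj/j_0}\,d^{\nu j/4}\le d^{\nu j/2}.
\end{align*}
Since $\Psi(0)=1$, the bound~\eqref{eq:overlap} gives $\E\Psi(J/t)\le1+\sum_{j\ge1}d^{-\nu j/2}\le1+2d^{-\nu/2}$.

\paragraph{From estimation to testing.}
For a unit vector $w$ supported on the coordinates of $X''$, consider the statistic $(1-(w^\T X)^2)\cos y$. Its variance is at most $2$, and its mean under $Q$ is zero. Integrating by parts twice, its mean under $P_S$ is $\sum_jp_je^{-v_j/2}(w^\T\beta_j^S)^2$. Suppose that $\|\widehat\beta_l-\beta_l^S\|_2\le\Delta/16$, and let $w$ be the normalized restriction of $\widehat\beta_l$ to those coordinates. Then $w^\T\beta_l^S\ge\Delta/8$, so the mean is at least $c$. Average the statistic over $O(1)$ fresh samples for each of the $k$ estimated vectors whose restriction is non-zero. Reject $Q$ if some average exceeds $c/2$. Chebyshev's inequality gives the stated error bounds.
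\end{proof}

\section{Proof of Theorem~\ref{thm:many}}

\begin{proof}
All constants in this proof are absolute. Put $P=\diag(p_j)$. For a vector $u_0$ of norm at most $2$, define
\begin{align*}
\Lambda=\diag(u_0^\T\beta_j),\qquad M_2=\Gamma P\Gamma^\T,\qquad M_3=\Gamma P\Lambda\Gamma^\T .
\end{align*}
For a unit vector $u$, Gaussian integration by parts gives $\bar\beta=\E[yX]$ and
\begin{align*}
M_2u&=\tfrac12\E\big[y^2\big((u^\T X)X-u\big)\big],\\
M_3u&=\tfrac16\E\big[y^3\big((u_0^\T X)(u^\T X)X-(u_0^\T u)X-(u_0^\T X)u-(u^\T X)u_0\big)\big].
\end{align*}
These three vectors are $ks$-sparse, and each coordinate of each integrand has variance $O(1)$. On a fresh batch of $n'$ samples, take the median of means in each coordinate and apply $T_{ks}$. The Euclidean error is $O(\sqrt{ks\log(dK)/n'})$, except with probability an arbitrarily large fixed power of $1/(dK)$.

Let $\eta=K^{-C_1}$, where $C_1$ is fixed below. By Lemma~\ref{lem:search}, we will need $O(C_1k^2\log K)$ such estimates. Give each its own batch. With probability at least $1-1/d$, all have error at most $\eps=K^{O(1)}\sqrt{s\log d/n}$. By taking $C_0$ large, we make $\eps/\eta$ smaller than any required fixed power of $1/K$.

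First let $u_0$ be the estimate of $\bar\beta$. The diagonal entries of $\Lambda$ then differ by at least $1/(2K)$. Run the forward--backward search. Its candidates are $u_0$ and the estimates of $M_2u_i$ and $M_3u_i$, for an orthonormal basis $(u_i)$ of $\Ah$. Let $A=\Pi_V\Ah$ and $\Pi=\Pi_A$ at termination, and regard all operators as acting on $V$. As in~\eqref{eq:lift} and~\eqref{eq:closed},
\begin{align*}
\|(I-\Pi)\bar\beta\|_2\le3\eta,\qquad\|(I-\Pi)M_r\Pi\|_2\le6\sqrt k\,\eta\quad(r=2,3).
\end{align*}
The matrices $M_r$ are symmetric, so $\|\Pi M_r-M_r\Pi\|_2\le12\sqrt k\,\eta$. We also have $\|M_2^{-1}\|_2\le K^3$ and $M_3M_2^{-1}=\Gamma\Lambda\Gamma^{-1}$. Hence $\Pi'=\Gamma^{-1}\Pi\Gamma$ satisfies
\begin{align*}
\|\Pi'\Lambda-\Lambda\Pi'\|_2\le K^{O(1)}\eta,\qquad\|\Pi'p-p\|_2\le3K\eta,
\end{align*}
with an exponent that does not depend on $C_1$. The first inequality and the gaps in $\Lambda$ bound the off-diagonal entries of $\Pi'$ by $K^{O(1)}\eta$. The second inequality and $p_j\ge1/K$ then put its diagonal entries within $K^{O(1)}\eta$ of $1$. Fix $C_1$ so that $\|\Pi'-I\|_2<1$. Then $\Pi$ is invertible on $V$, which means that $A=V$.

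Thus $\dim\Ah=k$, and by Lemma~\ref{lem:search} the largest principal angle between $\Ah$ and $V$ has sine at most $4k\eps/\eta$. Let $U=(u_1,\dots,u_k)$. Then $\|UU^\T\beta_j-\beta_j\|_2\le K^{O(1)}\eps$, and $U^\T\Gamma$ has least singular value at least $1/(2K)$. The last round of the search estimates $\overline M_r=U^\T M_rU$ with error at most $\sqrt k\,\eps$, and we symmetrize these estimates.

We finish by whitening, as in~\cite{anandkumar}. The matrix $O=\overline M_2^{-1/2}U^\T\Gamma P^{1/2}$ is orthogonal, and $\overline M_2^{-1/2}\overline M_3\overline M_2^{-1/2}=O\Lambda O^\T$. A unit eigenvector $o_j$ for the $j$-th eigenvalue satisfies
\begin{align*}
U^\T\beta_j=\frac{\overline M_2^{1/2}o_j}{o_j^\T\overline M_2^{-1/2}U^\T\bar\beta},
\end{align*}
and the denominator equals $\pm\sqrt{p_j}$. The eigenvalue gaps, the least eigenvalue of $\overline M_2$ and the absolute value of the denominator are all at least $K^{-O(1)}$. So substituting the estimates and multiplying by $U$ recovers $\beta_j$ with error $K^{O(1)}\eps$.
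\end{proof}

\end{document}
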